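# THE EXACT RATE IN THE FUNCTIONAL LIMIT THEOREM FOR THE NADARAYA–WATSON ESTIMATE OF A POISSON REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrated error of the Nadaraya–Watson estimate of a Poisson regression function on $[a,1-a]$, $0\le a<1/2$. The kernel is an even, compactly supported density of bounded variation. The regression function is bounded away from zero and has finite quadratic variation. The exact order of the Lévy–Prokhorov and Wasserstein distances to the Wiener process is found for all bandwidths $b_n\to0$ such that $nb_n$ exceeds a constant determined by the kernel. If $nb_n/\log n\to\infty$, the Wasserstein distance for the centred process is asymptotic to $c_K\sqrt{2b_n\log(1/b_n)}$, where $c_K$ is given by a variational formula. If the bias is retained and varies slowly on the scale $b_n$, the distance is asymptotic to the larger of this quantity and the uniform norm of the integrated bias.

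2020 *Mathematics Subject Classification.* Primary 60F17; Secondary 62G08, 60G15.

*Key words and phrases.* Poisson regression function; Nadaraya–Watson estimate; Wiener process; Wasserstein distance; Optimal coupling.

Suppose that independent counts $Y_1,\dots,Y_n$ are observed at the points $x_i=(2i-1)/(2n)$, and that $Y_i$ has the Poisson distribution with mean $\lambda(x_i)$. The Nadaraya–Watson estimate [7, 10] of the function $\lambda(x)$, $x\in[0,1]$, is

$$\widehat\lambda_n(x)=\frac{1}{n\lambda_{2n}(x)}\sum_{i=1}^nK_b(x-x_i)Y_i,\qquad \lambda_{2n}(x)=\frac1n\sum_{i=1}^nK_b(x-x_i),$$

where $b=b_n$ is the bandwidth and $K_b(x)=b^{-1}K(x/b)$. Fix $0\le a<1/2$ and put $I=[a,1-a]$, $\varphi=\lambda^{-1/2}$. For $t\in I$ define

$$\overline\xi_n(t)=\sqrt n\int_a^t\big(\widehat\lambda_n-\mathbf E\widehat\lambda_n\big)\varphi\,dx,\qquad \xi_n(t)=\sqrt n\int_a^t\big(\widehat\lambda_n-\lambda\big)\varphi\,dx.$$

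The difference $B_n=\xi_n-\overline\xi_n$ is the nonrandom integrated bias. Let $w$ be a Wiener process on $I$ with $w(a)=0$.

Babilua and Nadaraya [2, Theorem 2] showed that $\overline\xi_n$ converges in distribution to $w$ in $C(I)$ if $a>0$, $nb_n^2\to\infty$, and $\lambda$ is positive, continuous and of bounded variation. For $\xi_n$ they require in addition two bounded derivatives and $nb_n^4\to0$. They give no rate. Their later paper [3] concerns the integral square deviation.

Our purpose is to find the rate of this convergence, including its constant, under the following weaker conditions. Here $V$ denotes total variation.

$1^0$. $K$ is an even probability density, $V(K)<\infty$, and $K(x)=0$ for $|x|\ge1$.

$2^0$. $\inf\lambda>0$, and the sums $\sum_j(\lambda(t_{j+1})-\lambda(t_j))^2$ are bounded over all partitions of $[0,1]$.

$3^0$. $b_n\to0$ and $nb_n\ge4V(K)$.

Condition $2^0$ admits functions of bounded variation, with jumps, and Hölder functions of order $1/2$.

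We write $\|\cdot\|$ for the uniform norm, $\|\cdot\|_2$ for the $L^2$ norm, and $M_p(\zeta)=(\mathbf E\|\zeta\|^p)^{1/p}$. For $1\le p<\infty$, the Wasserstein distance $\mathcal W_p(\zeta,\zeta')$ is the infimum of $M_p(\zeta-\zeta')$ over all couplings of $\zeta$ and $\zeta'$. In particular, $\mathcal W_1(\zeta,\zeta')$ is the supremum of $|\mathbf Ef(\zeta)-\mathbf Ef(\zeta')|$ over all 1-Lipschitz functionals $f$ on $C(I)$. The Lévy–Prokhorov distance $\mathcal L(\zeta,\zeta')$ is the infimum of those $\epsilon$ for which $\mathbf P\{\|\zeta-\zeta'\|>\epsilon\}\le\epsilon$ in some coupling [9]. Put

$$\delta_n=\sqrt{2b_n\log(1/b_n)},\qquad \rho_n=\delta_n+\frac{\log n}{\sqrt n},$$

$$c_K=\sup\big\{\|g\|_2-\|K*g\|_2:\ g\text{ has compact support},\ V(g)\le1\big\}.$$

Theorem 1 shows that, under $1^0$–$3^0$, both distances between $\overline\xi_n$ and $w$ have exact order $\rho_n$. It also gives a necessary and sufficient condition for the convergence of $\xi_n$. The main result is Theorem 2. Under the assumptions made for $\xi_n$ in [2], it gives

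$$\mathcal W_p(\xi_n,w)\sim\max\Big\{c_K\delta_n,\ \ \sqrt n\,b_n^2\,\frac{m_2}{2}\max_{t\in I}\Big|\int_a^t\frac{\lambda''}{\sqrt\lambda}\,dx\Big|\Big\},\qquad m_2=\int u^2K(u)\,du.$$

Each term of $\rho_n$ has a precedent. The term $n^{-1/2}\log n$ is the rate of Komlós, Major and Tusnády [5] for unsmoothed sums, extended to non-identical summands by Sakhanenko [8]. Giné and Nickl [4] obtained the rate $\delta_n$ for the normalized distance between an integrated kernel density estimate and the empirical distribution function of the same sample. The closest work on distances between laws is that of Lototsky [6]. He gives the order $(\kappa^{-1}\log\kappa)^{1/2}$ of $\mathcal W_1$ for integrated Gauss–Markov processes on the time scale $\kappa$, and states a limit constant for the Gaussian polygonal line. The estimates in [4, 6] compare processes driven by the same noise. In our problem that coupling is not asymptotically optimal (Remark 1), and the main work is to construct one that is. To our knowledge, the constant $c_K$ and this construction are new.

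Below, $n$ is sufficiently large, $C$ and $c$ are positive constants independent of $n$, and $\omega(f;\delta)$ is the modulus of continuity. Let

$$k(v)=\int_{-\infty}^vK(u)\,du-\mathbf 1_{[0,\infty)}(v).$$

This function vanishes outside $[-1,1]$ and is odd away from $0$. It is nonpositive for $v>0$, and $|k|\le1/2$, $V(k)=2$.

We begin with three lemmas.

**Lemma 1.** *Under condition $1^0$,*

$$\frac1{8\|K\|_2}\le c_K\le\frac{\sqrt3}2\|k\|_2 .$$

*Moreover, for every compactly supported $g$ of bounded variation,*

$$0\le\|g\|_2^2-\|K*g\|_2^2\le V(g)^2.\tag{1}$$

*Proof.* For $g=\frac12\mathbf 1_{[0,h)}$ we have $\|g\|_2=\sqrt h/2$ and $\|K*g\|_2\le h\|K\|_2/2$. The choice $h=(2\|K\|_2)^{-2}$ gives the lower bound.

Let $g$ be right-continuous with $V(g)=1$. The positive and negative parts of $dg$ both have mass $1/2$, and $K*g-g=k*dg$. By Minkowski's inequality,

$$\|g\|_2-\|K*g\|_2\le\tfrac12\sup_{h>0}\|k-k(\cdot-h)\|_2.$$

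The product $k(v)k(v-h)$ can be negative only for $0\le v<h$. By the Cauchy–Schwarz inequality, its integral is therefore at least $-\|k\|_2^2/2$. Hence $\|k-k(\cdot-h)\|_2^2\le3\|k\|_2^2$, which gives the upper bound.

Finally, the Fourier transforms satisfy $|\widehat g(y)|\le V(g)/|y|$ and $0\le1-\widehat K(y)^2\le\min(1,y^2)$. So (1) follows from Plancherel's identity. □

**Lemma 2.** *Let $1^0$–$3^0$ hold. The observations can be constructed together with a two-sided Wiener process $W$ so that the process $X_n(t)=K_b*W(t)-K_b*W(a)$, $t\in I$, satisfies*

$$M_p(\overline\xi_n-X_n)\le C\Big(\sqrt{pb}+\frac{p+\log n}{\sqrt n}\Big),\qquad p\ge2,\tag{2}$$

*where $C$ does not depend on $p$.*

*Proof.* Put $\varepsilon_i=(Y_i-\lambda(x_i))\varphi(x_i)$ for $1\le i\le n$. For the other integers $i$, define $x_i$ by the same formula as before and let $\varepsilon_i$ be independent standard normal variables. By $2^0$, $\mathbf Ee^{|\varepsilon_i|}\le C$ uniformly in $i$ and $n$.

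Let $\ell(x)=n^{-1}\sum_{i\in\mathbb Z}K_b(x-x_i)$. A Riemann sum of $f$ with step $1/n$ differs from the corresponding integral by at most $V(f)/n$. Therefore

$$|\ell-1|\le\frac{V(K)}{nb}\le\frac14,\qquad \lambda_{2n}\ge\frac14\ \text{ on }[0,1],\qquad\lambda_{2n}=\ell\ \text{ on }[b,1-b].\tag{3}$$

Since $\ell$ has period $1/n$,

$$\int\frac{K_b(x-x_i)}{\ell(x)}\,dx=\int_0^{1/n}\frac{\sum_jK_b(x-x_j)}{\ell(x)}\,dx=1.\tag{4}$$

For $x\in I$ put

$$\theta_i(x)=\mathbf 1_{\{1\le i\le n\}}\frac{\sqrt{\lambda(x_i)/\lambda(x)}}{\lambda_{2n}(x)}-\frac1{\ell(x)}.$$

Then $\overline\xi_n=S+D_1+D_2$, where the three terms are

$$n^{-1/2}\sum_i\varepsilon_i\int_a^tK_b(x-x_i)\,q_i(x)\,dx$$

with $q_i=1$, $q_i=1/\ell-1$ and $q_i=\theta_i$, respectively. Only indices with $x_i\in[-b,1+b]$ occur.

By (4), a summand of $D_1(t)$ vanishes unless $x_i$ is within $b$ of $a$ or of $t$. There are at most $Cnb$ such indices, and by (3) each integral is $O(1/(nb))$. Thus $\|D_1\|\le Cn^{-1/2}\max|\varepsilon_i|$, and $M_p(D_1)\le C(p+\log n)/\sqrt n$.

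For $x_i\in[2b,1-2b]$, let $v_i$ be the oscillation of $\lambda$ on $[x_i-b,x_i+b]$. For the other relevant indices let $v_i=1$. By (3), $|\theta_i(x)|\le Cv_i$ when $|x-x_i|\le b$. The intervals $[x_i-b,x_i+b]$ can be divided into $\lceil2nb\rceil$ families of nonoverlapping intervals, so $2^0$ gives $\sum v_i^2\le Cnb$. Now write

$$D_2(t)=n^{-1/2}\int K(u)\sum_{i:\ a\le x_i+bu\le t}\theta_i(x_i+bu)\,\varepsilon_i\,du.$$

For fixed $u$, the sum is a partial sum process of independent centred variables. Bernstein's inequality gives

$$M_p\Big(\sum c_i\varepsilon_i\Big)\le C\Big(\sqrt p\,\Big(\sum c_i^2\Big)^{1/2}+p\max|c_i|\Big).$$

Together with the inequalities of Doob and Minkowski, this yields $M_p(D_2)\le C(\sqrt{pb}+p/\sqrt n)$.

Finally, $S(t)=K_b*s_n(t)-K_b*s_n(a)$, where $s_n$ is the step process with $s_n(0)=0$ and jumps $n^{-1/2}\varepsilon_i$ at the points $x_i$. We use the following theorem of Sakhanenko [8]. If independent centred variables $\varepsilon_1,\dots,\varepsilon_n$ of unit variance satisfy $\tau\mathbf E|\varepsilon_i|^3e^{\tau|\varepsilon_i|}\le1$, then they can be coupled with independent standard normal variables $\nu_i$ so that

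$$\mathbf E\exp\Big(c\tau\max_{j\le n}\Big|\sum_{i\le j}(\varepsilon_i-\nu_i)\Big|\Big)\le1+\tau n,$$

where $c>0$ is absolute. In our case a fixed $\tau>0$ serves for all $n$. Put $\nu_i=\varepsilon_i$ for the remaining indices, and choose $W$ with $W(i/n)-W((i-1)/n)=n^{-1/2}\nu_i$. On $[-1,2]$ we have the standard bound

$$M_p\big(\omega(W;\delta)\big)\le C\sqrt{\delta\,(p+\log(1/\delta))},\qquad\delta\le1/2.\tag{5}$$

Hence $M_p(s_n-W)\le C(p+\log n)/\sqrt n$ on $[-1,2]$. The same bound follows for $M_p(S-X_n)$. □

By considering separately the cases $b_n\le n^{-1/2}$ and $b_n>n^{-1/2}$, we see that

$$nb_n/\log n\to\infty\quad\text{implies}\quad n^{-1/2}\log n=o(\delta_n).\tag{6}$$

In this case the right-hand side of (2) is $o(\delta_n)$ for every fixed $p$.

The next lemma follows the Erdős–Rényi idea of comparing extreme local increments.

**Lemma 3.** *Let $1^0$–$3^0$ hold, and let $\zeta_n$ be either $\overline\xi_n$ or $\xi_n$. For arbitrary couplings of $\zeta_n$ and $w$, the following statements are true.*

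(a) *If $nb_n/\log n\to\infty$ and $0<c<c_K$, then $\mathbf P\{\|\zeta_n-w\|>c\delta_n\}\to1$.*

(b) *For some $c>0$, $\mathbf P\{\|\zeta_n-w\|>cn^{-1/2}\log n\}\to1$.*

*Proof.* (a) Write $\zeta_n=\overline\xi_n+h_n$ with nonrandom $h_n$. Choose a right-continuous $g$ with $V(g)\le1$ and support in an interval $(0,A)$, and numbers $\sigma_1,\sigma_2$, such that

$$\|K*g\|_2<\sigma_2<\sigma_1<\|g\|_2,\qquad\sigma_1-\sigma_2>c.$$

Let $N=\lfloor(1-2a)/(Ab)\rfloor$, so that $\log N\sim\log(1/b)$. For $f\in C(I)$ put

$$F_j(f)=\int f\big(a+b(jA+u)\big)\,dg(u),\qquad F(f)=\max_{0\le j<N}|F_j(f)|.$$

The functional $F$ is 1-Lipschitz.

The variables $F_j(w)$ are independent and have the law $N(0,b\|g\|_2^2)$. Shifting a centred normal variable can only decrease the probability of a symmetric interval. Hence $\mathbf P\{F(w-h_n)>\sigma_1\delta_n\}\to1$.

Each $F_j(X_n)$ has the law $N(0,b\|K*g\|_2^2)$. The union bound, (2) and (6) give $\mathbf P\{F(\overline\xi_n)<\sigma_2\delta_n\}\to1$. Both statements concern only marginal laws, and $\|\zeta_n-w\|\ge F(w-h_n)-F(\overline\xi_n)$. This proves (a).

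(b) Since $\widehat\lambda_n\ge0$, we have $\zeta_n(t)-\zeta_n(s)\ge-C_0\sqrt n\,(t-s)$ for $s<t$, where $C_0=\|\lambda\|\|\varphi\|$. Take $\lfloor(1-2a)/\delta\rfloor$ consecutive intervals in $I$ of length $\delta=\log n/(4C_0^2n)$. With probability tending to one, the increment of $w$ on one of them is less than

$$-\sqrt{\delta\log n}=-\frac{\log n}{2C_0\sqrt n}.$$

The increment of $\zeta_n$ on the same interval is at least $-\log n/(4C_0\sqrt n)$. Thus (b) holds with $c=1/(8C_0)$. □

**Theorem 1.** *Let $1^0$–$3^0$ hold, $0\le a<1/2$ and $1\le p<\infty$. Then, as $n\to\infty$,*

$$\mathcal W_p(\overline\xi_n,w)\asymp\mathcal L(\overline\xi_n,w)\asymp\rho_n,$$

$$\mathcal W_p(\xi_n,w)\asymp\rho_n+\|B_n\|,\qquad\mathcal L(\xi_n,w)\asymp\min\{1,\rho_n+\|B_n\|\}.$$

*In particular, $\overline\xi_n$ converges in distribution to $w$ in $C(I)$, and $\xi_n$ does so if and only if $\|B_n\|\to0$.*

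*Proof.* In Lemma 2 take $w=W-W(a)$. Then $\|X_n-w\|\le2\omega(W;b)$. By (2) and (5), $M_q(\overline\xi_n-w)\le C\rho_n$ for $q=\log(1/b)\le\log n$. This bounds $\mathcal W_p$ for every fixed $p$. Markov's inequality gives

$$\mathbf P\{\|\overline\xi_n-w\|>eC\rho_n\}\le e^{-q}=b\le\rho_n,$$

which bounds $\mathcal L$. Passing to $\xi_n$ adds at most $\|B_n\|$ to either distance.

Suppose that $\mathcal W_p(\zeta_n,w)$ or $\mathcal L(\zeta_n,w)$ is $o(\rho_n)$ along a subsequence, where $\zeta_n$ is $\overline\xi_n$ or $\xi_n$. Then $\|\zeta_n-w\|/\rho_n\to0$ in probability for suitable couplings. Along a further subsequence, $nb_n/\log n$ either tends to infinity or is bounded. In the first case $\rho_n\sim\delta_n$, and Lemma 3(a) is contradicted. In the second case $\rho_n\le Cn^{-1/2}\log n$, and Lemma 3(b) is contradicted. So all four distances are at least $c\rho_n$.

In every coupling $\mathbf E(\xi_n-w)=B_n$. Therefore

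$$\mathcal W_p(\xi_n,w)\ge\|B_n\|.\tag{7}$$

It remains to bound $\mathcal L(\xi_n,w)$ from below in terms of $m=\|B_n\|$. Let $m>0$ and, say, $B_n(t)=m$. If $\epsilon>\mathcal L(w+B_n,w)$, then

$$\tfrac12=\mathbf P\{w(t)+B_n(t)\ge m\}\le\mathbf P\{w(t)\ge m-\epsilon\}+\epsilon.$$

Thus either $\epsilon\ge m/2$, or $\epsilon\ge\mathbf P\{0\le w(t)<m/2\}\ge c\min(1,m)$. By the bounds already proved,

$$c\min(1,m)\le\mathcal L(w+B_n,w)\le\mathcal L(\overline\xi_n,w)+\mathcal L(\xi_n,w)\le C\mathcal L(\xi_n,w).\qquad\square$$

To apply the theorem to $\xi_n$, we estimate the bias.

**Lemma 4.** *Let $1^0$–$3^0$ hold.*

(a) *If $\lambda$ has bounded variation, then $\|B_n\|\le C\sqrt n\,b$.*

(b) *If $\lambda$ is Lipschitz, then $\|B_n\|\le C(\sqrt n\,b^2+n^{-1/2})$.*

(c) *If $a>0$ and $\lambda'$ is Lipschitz, then*

$$\|B_n-\sqrt n\,b^2\Psi\|\le C(\sqrt n\,b^3+n^{-1/2}),\qquad\Psi(t)=\frac{m_2}2\int_a^t\lambda''\varphi\,dx.$$

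*Proof.* The bias $\mathbf E\widehat\lambda_n(x)-\lambda(x)$ is bounded in absolute value by the variation of $\lambda$ on $[x-b,x+b]\cap[0,1]$. Integration in $x$ gives (a).

Let $\lambda$ be Lipschitz, and extend it continuously by constants outside $[0,1]$. The function $u\mapsto K_b(x-u)(\lambda(u)-\lambda(x))$ has variation $O(1)$ and integral $O(b)$. By (3) and the bound for Riemann sums,

$$\mathbf E\widehat\lambda_n(x)-\lambda(x)=K_b*\lambda(x)-\lambda(x)+O(1/n),\qquad x\in[b,1-b].$$

For the other $x\in[0,1]$, both the bias and $K_b*\lambda-\lambda$ are $O(b)$. These points contribute $O(\sqrt n\,b^2)$ to $B_n$, and they do not occur when $a\ge b$.

Put $k_1(v)=\int_{-\infty}^vk$ and $k_{1,b}(v)=b^{-1}k_1(v/b)$. The function $k_1$ is even and nonnegative, vanishes outside $[-1,1]$, and has integral $m_2/2$. Moreover,

$$K_b*\lambda-\lambda=b^2(k_{1,b}*\lambda')'.$$

Integration by parts gives $\int_a^t\varphi\,(k_{1,b}*\lambda')'\,dx=O(1)$ uniformly in $t$, which proves (b). Under the assumptions of (c), this integral equals

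$$\int\lambda''\cdot\big(k_{1,b}*(\varphi\mathbf 1_{[a,t]})\big)\,dx=\Psi(t)+O(b),$$

since the variation of $\varphi\mathbf 1_{[a,t]}$ is bounded uniformly in $t$. □

**Corollary 1.** *Let $1^0$–$3^0$ hold. The process $\xi_n$ converges in distribution to $w$ in $C[0,1]$, and likewise in every $C[a,1-a]$, in each of the following cases:*

- *$\lambda$ has bounded variation and $nb_n^2\to0$;*
- *$\lambda$ is Lipschitz and $nb_n^4\to0$.*

*If $a>0$, $\lambda'$ is Lipschitz and $\lambda$ is not linear on $I$, then the condition $nb_n^4\to0$ is also necessary.*

We now turn to the exact constant. The coupling will be built on overlapping blocks by means of a partition of unity into squares, a device familiar from local cosine bases. Two lemmas are needed for a single block.

For $L\ge2$, put $\chi(s)=\cos(\pi s/(2L))$ when $|s|\le L$, and $\chi(s)=0$ otherwise. Then

$$\sum_{j\in\mathbb Z}\chi(s-jL)^2=1,\qquad\|\chi\|_2^2=L,\qquad|\chi'|\le\frac\pi{2L},\qquad\|\chi'\|_2=\frac\pi{2\sqrt L}.$$

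Let $H=\{z\in L^2[-L,L]:\langle z,\chi\rangle=0\}$. For $z\in H$ define

$$Uz(s)=\int_{-\infty}^s\chi z\,du,\qquad\widetilde Uz=K*Uz.$$

Both functions vanish outside $J=[-L-1,L+1]$, and

$$\|\widetilde Uz\|\le\|Uz\|\le\sqrt L\,\|z\|_2,\qquad|Uz(s)-Uz(s')|\le|s-s'|^{1/2}\|z\|_2.\tag{8}$$

**Lemma 5.** *Let $1^0$ hold and $0<\eta<1$. There is $L_0(\eta)$ such that the following is true for all $L\ge L_0(\eta)$ and all $\alpha,\beta\ge0$ with $\alpha+\beta=2c_K$. Put*

$$\Gamma=\{f\in C(J):\ -\alpha\chi-\eta\le f\le\beta\chi+\eta\}.$$

*For every $z\in H$ there are $y_1,y_2\in H$, of norm at most $\|z\|_2$, such that $\widetilde Uz-Uy_1$ and $\widetilde Uy_2-Uz$ belong to $\|z\|_2\,\Gamma$.*

*Proof.* Let $\mathcal B$ be the closed unit ball of $H$. By (8) and the weak compactness of $\mathcal B$, the sets $U\mathcal B$ and $\widetilde U\mathcal B$ are compact in $C(J)$. They are also convex and symmetric. Thus we have to show that

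$$\widetilde U\mathcal B\subset U\mathcal B+\Gamma,\qquad U\mathcal B\subset\widetilde U\mathcal B+\Gamma.$$

By the Hahn–Banach theorem, it suffices to prove, for every signed measure $\mu=\mu_+-\mu_-$ on $J$ with $|\mu|(J)=1$, that

$$|\sigma-\widetilde\sigma|\le\beta\int\chi\,d\mu_++\alpha\int\chi\,d\mu_-+\eta.\tag{9}$$

Here $\sigma=\sup_{z\in\mathcal B}\int Uz\,d\mu$ and $\widetilde\sigma=\sup_{z\in\mathcal B}\int\widetilde Uz\,d\mu$. The right-hand side of (9) equals $\sup_{f\in\Gamma}\int f\,d\mu$.

Put $G(u)=\mu((u,\infty))$, so that $|G|\le1$. By Fubini's theorem and the definition of $H$,

$$\sigma=\min_x\|\chi(G-x)\|_2,\qquad\widetilde\sigma=\min_x\|\chi(K*G-x)\|_2.$$

Both minima are attained in $[-1,1]$. For $|x|\le1$ put $g=\chi(G-x)$. The function $K*g-\chi(K*G-x)$ is bounded by $\pi/L$ and vanishes outside $J$. Hence

$$\|K*g-\chi(K*G-x)\|_2\le2\pi/\sqrt L.\tag{10}$$

Take $L$ so large that $2\pi/\sqrt L\le\eta/2$. Choosing $x$ optimal for $\sigma$, we obtain $\widetilde\sigma\le\|K*g\|_2+\eta/2\le\sigma+\eta/2$.

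Now choose $x$ optimal for $\widetilde\sigma$. By (10),

$$\sigma-\widetilde\sigma\le\Delta+\eta/2,\qquad\Delta=\|g\|_2-\|K*g\|_2.$$

If $\Delta\le\eta/2$, then (9) holds. Suppose that $\Delta>\eta/2$. We have

$$dg=-\chi\,d\mu+\chi'(G-x)\,ds,\tag{11}$$

so $V(g)\le5$. By (1), $\Delta\|g\|_2\le25$, and thus $\|g\|_2\le50/\eta$. Splitting the next integral according as $\chi\le L^{-1/4}$ or $\chi>L^{-1/4}$, we find

$$\vartheta:=\int|\chi'|\,|G-x|\,ds\le4L^{-1/4}+L^{1/4}\|\chi'\|_2\|g\|_2\le\Big(4+\frac{25\pi}\eta\Big)L^{-1/4}.$$

Since $g$ has compact support, its positive and negative variations both equal $V(g)/2$. So (11) gives $V(g)/2\le\int\chi\,d\mu_\pm+\vartheta$ for each choice of sign. Consequently,

$$\Delta\le c_KV(g)=(\alpha+\beta)\frac{V(g)}2\le\beta\int\chi\,d\mu_++\alpha\int\chi\,d\mu_-+2c_K\vartheta.$$

For $L$ large enough, $2c_K\vartheta\le\eta/2$, and (9) follows. □

Denote by $B(y,r)$ the closed ball in $\mathbb R^d$ with centre $y$ and radius $r$.

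**Lemma 6.** *For $d\ge1$ and $0<\epsilon<1$, there is $r_0=r_0(d,\epsilon)\ge1$ with the following property. Let $\mathcal R\subset\mathbb R^d\times\mathbb R^d$ be a closed set containing $B(0,r_0)\times B(0,r_0)$. Suppose that for every $z$ there are $y_1,y_2\in B(0,(1-\epsilon)|z|)$ with*

$$\{z\}\times B(y_1,1)\subset\mathcal R,\qquad B(y_2,1)\times\{z\}\subset\mathcal R.$$

*Then there are standard normal vectors $Z,Z'$ such that $(Z,Z')\in\mathcal R$ almost surely.*

*Proof.* Let $\gamma$ be the standard normal measure. For $r\ge1$ and $|y|\le(1-\epsilon)r$,

$$\gamma\{|z|\ge r\}\le C_dr^de^{-r^2/2},\qquad\gamma(B(y,1))\ge c_de^{-((1-\epsilon)r+1)^2/2}.$$

Choose $r_0$ so that the first bound is less than the second for all $r\ge r_0$.

By Strassen's theorem on measures with given marginals [9, Theorem 11] and inner regularity, the required coupling exists if $\gamma(A)+\gamma(A')\le1$ for all nonempty compact sets $A,A'$ with $(A\times A')\cap\mathcal R=\varnothing$. Two such sets cannot both meet $B(0,r_0)$. Suppose that $A$ does not; the other case is symmetric. Let $z$ be a point of $A$ of least norm $r>r_0$. Then $A'$ does not meet the corresponding ball $B(y_1,1)$, and

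$$\gamma(A)+\gamma(A')\le\gamma\{|z|\ge r\}+1-\gamma(B(y_1,1))\le1.\qquad\square$$

**Theorem 2.** *Let $1^0$–$3^0$ hold, $0\le a<1/2$, $1\le p<\infty$ and $nb_n/\log n\to\infty$. Then*

$$\mathcal W_p(\overline\xi_n,w)\sim c_K\sqrt{2b_n\log(1/b_n)}.$$

*If in addition $\omega(B_n;b_n)=o(\delta_n+\|B_n\|)$, then*

$$\mathcal W_p(\xi_n,w)\sim\max\Big\{c_K\sqrt{2b_n\log(1/b_n)},\ \|B_n\|\Big\}.$$

*Proof.* The lower bounds follow from Lemma 3(a) and (7). Let $h_n=0$ in the first assertion and $h_n=B_n$ in the second. By (2), (6) and the triangle inequality, it is enough to bound $\mathcal W_p(X_n+h_n,w)$ from above.

Rescale time by $b$. Put

$$T=\frac{1-2a}b,\qquad\Lambda=\sqrt{2\log T},\qquad h(s)=b^{-1/2}h_n(a+bs),\qquad m=\max\{c_K\Lambda,\|h\|\},$$

and extend $h$ continuously by constants outside $[0,T]$. Then $\sqrt b\,\Lambda\sim\delta_n$ and $\omega(h;1)=o(m)$. Given $0<\eta<1$, we shall construct two-sided Wiener processes $W,W'$, vanishing at $0$, such that on $[0,T]$

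$$M_p\big(K*W-K*W(0)+h-W'\big)\le m+13\eta\Lambda+o(\Lambda).\tag{12}$$

Since $\Lambda\le m/c_K$ and $\eta$ is arbitrary, the theorem will follow by Brownian scaling.

*First, we construct the coupling on one block.* Fix $L\ge\max\{2,\eta^{-2},L_0(\eta)\}$. Let $E\subset H$ be spanned by the orthogonal projections onto $H$ of the functions $\chi\mathbf 1_{(-\infty,s]}$, $s\in\eta^2\mathbb Z$. Its dimension $d$ is finite. Let $P$ be the orthogonal projection of $L^2[-L,L]$ onto $E$, and put $Q=\mathrm{Id}-P$. If $z\in H$ is orthogonal to $E$, then $Uz$ vanishes on $\eta^2\mathbb Z$. By (8),

$$\|\widetilde Uz\|\le\|Uz\|\le\eta\|z\|_2,\qquad z\in H\ominus E.\tag{13}$$

Put $\epsilon=\eta/\sqrt L$ and $D=2\sqrt L\,r_0(d,\epsilon)$. For $\alpha,\beta\ge0$ with $\alpha+\beta=2c_K$, let $\mathcal R(\alpha,\beta)$ be the set of pairs $(z,z')\in E\times E$ such that, on $J$,

$$-(\alpha\chi+3\eta)r-D\le\widetilde Uz-Uz'\le(\beta\chi+3\eta)r+D,\qquad r=\max\{\|z\|_2,\|z'\|_2\}.\tag{14}$$

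This set is closed, and by (8) it contains $B(0,r_0)\times B(0,r_0)$.

Given $z\in E$, take $y_1,y_2$ from Lemma 5 and replace each $y_i$ by $(1-\epsilon)Py_i$. By (8) and (13), this changes $Uy_i$ and $\widetilde Uy_i$ by at most $2\eta\|z\|_2$. A further displacement of norm at most one changes them by at most $\sqrt L\le D$. Thus Lemma 6 applies. There is a pair of standard normal vectors in $E$ which belongs to $\mathcal R(\alpha,\beta)$ almost surely. The numbers $L,d,D$ do not depend on $\alpha,\beta,T$.

*Next, we join the blocks.* For $j\in\mathbb Z$ put

$$\alpha_j=c_K\Big(1+\frac{h(jL)}m\Big),\qquad\beta_j=c_K\Big(1-\frac{h(jL)}m\Big).$$

These numbers are nonnegative, and their sum is $2c_K$. Take independent pairs $(Z_j,Z_j')\in\mathcal R(\alpha_j,\beta_j)$ as above. Take also Gaussian white noises $\mathcal N_j$ on $L^2[-L,L]$, independent of each other and of these pairs.

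For $f\in L^2(\mathbb R)$ let $f_j(u)=\chi(u)f(u+jL)$, and define

$$\mathbb W(f)=\sum_j\big[\langle Z_j,f_j\rangle+\mathcal N_j(Qf_j)\big],\qquad\mathbb W'(f)=\sum_j\big[\langle Z_j',f_j\rangle+\mathcal N_j(Qf_j)\big].$$

Since $\sum_j\|f_j\|_2^2=\|f\|_2^2$, each of $\mathbb W$, $\mathbb W'$ is a Gaussian white noise on $\mathbb R$. Let $W,W'$ be the corresponding Wiener processes. Then

$$W(s)-W'(s)=\sum_j\big[U(Z_j-Z_j')(s-jL)-U(Z_j-Z_j')(-jL)\big].$$

Put $k^s(u)=k(s-u)$. We have $K*W(s)-W(s)=\mathbb W(k^s)$ and

$$\langle z,(k^s)_j\rangle=(\widetilde Uz-Uz)(s-jL),\qquad z\in H.\tag{15}$$

Combining these identities, we obtain

$$K*W(s)-K*W(0)-W'(s)=\Sigma(s)+R(s)-\Sigma(0)-R(0),\tag{16}$$

where

$$\Sigma(s)=\sum_j(\widetilde UZ_j-UZ_j')(s-jL),\qquad R(s)=\sum_j\mathcal N_j\big(Q(k^s)_j\big),$$

and $R$ is taken in its continuous version. In both sums only indices with $|s-jL|<L+1$ contribute, and there are at most three of them. In particular, $M_p(\Sigma(0)+R(0))=O(1)$.

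*We now estimate $R$.* The orthogonal complement of $E$ is $\mathbb R\chi\oplus(H\ominus E)$. By (13), (15) and the bound $\int|k|\le1$,

$$\|Q(k^s)_j\|_2^2\le L^{-1}+4\eta^2\le5\eta^2.$$

Thus $R$ is a centred Gaussian process with

$$\mathbf ER(s)^2\le16\eta^2,\qquad\mathbf E(R(s)-R(s'))^2\le\|k^s-k^{s'}\|_2^2\le2|s-s'|.$$

Dudley's entropy bound and the Borell–TIS inequality [1, Theorems 1.3.3 and 2.1.1] give, uniformly in $i$,

$$\mathbf P\Big\{\sup_{[i,i+1]}|R|>C+x\Big\}\le2e^{-x^2/(32\eta^2)},\qquad x>0.$$

Summing over the unit intervals that cover $[0,T]$, we get

$$M_p(R)\le4\eta\Lambda+O(1).\tag{17}$$

*It remains to estimate $h+\Sigma$.* Put

$$r_j=\max\{\|Z_j\|_2,\|Z_j'\|_2\},\qquad r^*=\max_{-1\le j\le T/L+1}(r_j^2+r_{j+1}^2)^{1/2}.$$

The $r_j$ are independent, and $\mathbf Ee^{\theta r_j^2}\le2(1-2\theta)^{-d/2}$ for $0<\theta<1/2$. Hence $\mathbf P\{r^*>x\}\le C_\theta Te^{-\theta x^2}$. As $\theta$ can be taken arbitrarily close to $1/2$,

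$$M_p\big((r^*-\Lambda)_+\big)=o(\Lambda).\tag{18}$$

Let $s\in[0,T]\cap[jL,(j+1)L]$. Then $\chi(s-iL)=0$ unless $i=j$ or $i=j+1$, and the squares of these two values add up to one. By (14) and the Cauchy–Schwarz inequality,

$$\Sigma(s)\le\max(\beta_j,\beta_{j+1})\,r^*+9\eta r^*+3D.$$

Here

$$\max(\beta_j,\beta_{j+1})\le c_K\Big(1-\frac{h(s)}m\Big)+\tau_T,\qquad\tau_T=\frac{c_K\,\omega(h;L)}m\to0.$$

Since $0\le1-h(s)/m\le2$ and $c_Kr^*\le m+c_K(r^*-\Lambda)_+$, we have

$$h(s)+\Big(1-\frac{h(s)}m\Big)c_Kr^*\le m+2c_K(r^*-\Lambda)_+.$$

The same argument with $\alpha_j$ bounds $-h(s)-\Sigma(s)$. Therefore

$$\sup_{0\le s\le T}|h(s)+\Sigma(s)|\le m+2c_K(r^*-\Lambda)_++(9\eta+\tau_T)r^*+3D.$$

Together with (16)–(18), this proves (12). □

**Corollary 2.** *Let $1^0$–$3^0$ hold, $a>0$, $nb_n/\log n\to\infty$, and let $\lambda'$ be Lipschitz. Suppose that $nb_n^5=O(1)$ or that $\lambda$ is not linear on $I$. Then, for $1\le p<\infty$,*

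$$\mathcal W_p(\xi_n,w)\sim\max\big\{c_K\delta_n,\ \|\Psi\|\sqrt n\,b_n^2\big\}.$$

*In particular, this holds under the assumptions made for $\xi_n$ in [2, Theorem 2].*

*Proof.* In either case, $\sqrt n\,b^3+n^{-1/2}=o(\delta_n+\|\Psi\|\sqrt n\,b^2)$. The function $\Psi$ is Lipschitz. So by Lemma 4(c), both $\omega(B_n;b)$ and $\|B_n\|-\|\Psi\|\sqrt n\,b^2$ are $O(\sqrt n\,b^3+n^{-1/2})$. Now apply Theorem 2. □

**Remark 1.** The process $K*W-W$ is stationary and Gaussian with variance $\|k\|_2^2$. Its values at points at least $2$ apart are independent. So if $X_n$ and $w$ are built from the same Wiener process, then $\|X_n-w\|\ge(\|k\|_2-o_{\mathbf P}(1))\delta_n$. By Lemma 1, this coupling is asymptotically worse than the optimal one by a factor of at least $2/\sqrt3$, for every kernel satisfying $1^0$.

Theorem 1 also controls the level of the goodness-of-fit test proposed in [2], which rejects for large values of $\max\xi_n$.

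**Corollary 3.** *Under $1^0$–$3^0$, for $0\le a<1/2$,*

$$\sup_{x\ge0}\bigg|\mathbf P\Big\{\max_{t\in I}\xi_n(t)>x\Big\}-\frac2{\sqrt{2\pi(1-2a)}}\int_x^\infty\exp\Big\{-\frac{u^2}{2(1-2a)}\Big\}\,du\bigg|\le C(\rho_n+\|B_n\|).$$

*If $\lambda$ is Lipschitz and $nb_n=O(\log n)$, the right-hand side is $O(n^{-1/2}\log n)$.*

*Proof.* The maximum is a 1-Lipschitz functional. The variable $\max w$ has a bounded density and the tail written above. Hence the left-hand side is at most $C\mathcal L(\xi_n,w)$. It remains to apply Theorem 1 and Lemma 4(b). □

**Remark 2.** By Theorem 1, the condition $nb_n^2\to\infty$ of [2] forces both distances to tend to zero more slowly than $n^{-1/4}$. For the centred process, the best order $n^{-1/2}\log n$ is attained exactly when $nb_n=O(\log n)$. In that range, and for the distance $\mathcal L$ in all ranges, we have determined the order but not an asymptotic constant.
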